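# The Graph Stein Discrepancy Needs Quadratically More Samples than KSD for Goodness-of-fit Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lee and Jordan (2016) asked how the power of their kernelized Stein discrepancy (KSD) test compares with that of Gorham and Mackey's graph Stein discrepancy, which searches a richer class of functions. We give the minimax answer in every dimension $d\ge5$, with alternatives measured in Gorham and Mackey's own discrepancy. The graph test has separation rate $n^{-1/d}$, even with an exact critical value. A KSD test has rate $n^{-2/d}$, and no test does better. The main step is an example: rounding an exact sample towards a grid *lowers* its graph Stein discrepancy by a constant factor, which leaves room to hide a mean shift of order $n^{-1/d}$.

## 1 Introduction

A Stein discrepancy compares a sample with a model $q$ through the score $\mathbf s=\nabla\log q$ alone, by maximizing the violation of Stein's identity over a class of vector fields. Gorham and Mackey (2015) use all bounded fields with bounded, Lipschitz derivatives, and compute a relaxation of the maximum by linear programming on a graph. Liu, Lee and Jordan (2016) and Chwialkowski et al. (2016) use a ball in a reproducing kernel Hilbert space (RKHS), and turn the result into a test. The larger class is a natural candidate for improving that test, and Liu, Lee and Jordan close by asking how the two compare in power.

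We show that the larger class squares the sample size. To detect every alternative whose Gorham–Mackey discrepancy is at least $\varepsilon$, the following sample sizes are necessary and sufficient, up to constants.

| Test | Sample size, $d\ge5$ |
|---|---|
| Graph Stein test, best critical value | $\varepsilon^{-d}$ |
| KSD test, weighted inverse multiquadric kernel | $\varepsilon^{-d/2}$ |
| Best of all tests, with $q$ fully known | $\varepsilon^{-d/2}$ |

**Main Idea.** Under the null, the graph statistic has order $n^{-1/d}$. This alone says little about power, because a calibrated critical value removes the bias. We therefore look for wrong distributions under which the bias is smaller than under the null.

For coordinate $j$, the linear program gains by assigning a positive $j$th derivative at each sample point. Only neighbours lying roughly in direction $e_j$ restrain it. Among random points of unit density, such neighbours are far away, and the gain is of order $d$ or more. On a cubic grid they are one step away, and the gain is bounded independently of $d$. A grid with five observations per site has few empty sites and nearly uniform weights, and it already beats the random configuration when $d=5$.

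**Related Work.** Gorham and Mackey (2015) prove that the graph discrepancy is equivalent, up to constants, to its unrelaxed version, and relate both to Wasserstein convergence. Equivalence up to constants does not determine the power of a calibrated test, and we know of no earlier separation rate for the graph test.

For KSD, Schrab et al. (2022) and Hagrass et al. (2024) obtain separation rates in $L^2$-type and $\chi^2$ distances, for alternatives satisfying smoothness conditions. Cribeiro-Ramallo et al. (2026) and Gogolashvili (2026) give lower bounds for estimating KSD. The exponent $2/d$ is familiar from Wasserstein testing against a fully known null (Do Ba et al., 2011), and our bound for arbitrary tests is the standard argument of Ingster (1987) and Paninski (2008). The new results are the first two rows of the table, chiefly the first.

**Outline.** Section 2 recalls the two discrepancies. Section 3 constructs the example, and Section 4 derives the rates. Section 5 treats related statistics, and Section 6 concludes. Longer proofs are in the Appendix.

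**Notations.** We write $\|\cdot\|$ for the $\ell_1$ norm, $|\cdot|$ for the Euclidean norm, $\nu f=\int f\,d\nu$, and
$$r=n^{-1/d}.$$
Limits are taken as $n\to\infty$ with $d$ and $q$ fixed. Constants $c,C$ do not depend on $n$, and $C_d$ depends only on $d$.

## 2 Backgrounds

Let $\mathcal P_\Lambda$ be the set of densities on $\mathbb R^d$ with $p(x)\le\Lambda(1+|x|)^{-4d}$. Throughout, we assume that

- $d\ge5$;
- $q$ is positive and belongs to some $\mathcal P_\Lambda$;
- $\log q$ is $C^2$, with second derivatives bounded by $H$.

Finite Gaussian mixtures with a common covariance qualify, including Gaussian–Bernoulli restricted Boltzmann machines. For a vector field $g$, put
$$T_p(g)=\mathbb E_p[\mathbf s\cdot g+\operatorname{div}g].$$
Stein's identity $T_q(g)=0$ holds for every field used below, because $gq$ and its first derivatives are integrable.

### 2.1 Kernelized Stein Discrepancy

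Let $k$ be a smooth kernel with RKHS $\mathcal H$. Put $\xi(x)=\mathbf s(x)k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal H^d$ and $u_q(x,x')=\langle\xi(x),\xi(x')\rangle$. The KSD and its $U$-statistic are
$$\mathbb S(p,q)=\|\mathbb E_p\xi\|_{\mathcal H^d}^2=\sup_{\|g\|_{\mathcal H^d}\le1}T_p(g)^2,\qquad \hat{\mathbb S}=\frac1{n(n-1)}\sum_{i\ne l}u_q(x_i,x_l).$$

**Lemma 2.1.** *Suppose $\mathbb E\,u_q(x,x')^2\le n^2\sigma^2$ under both $p$ and $q$. The test that rejects when $\hat{\mathbb S}>2\sigma/\sqrt\alpha$ has level $\alpha$. If $\mathbb S(p,q)\ge A\sigma$ with $A\ge4/\sqrt\alpha$, its power at $p$ is at least $1-32/A$.*

*Proof.* The operator $\mathbb E[\xi\otimes\xi]$ has Hilbert–Schmidt norm at most $n\sigma$, so $\mathbb E\langle\xi,\mathbb E\xi\rangle^2\le n\sigma\mathbb S$. Hoeffding's variance formula gives $\operatorname{Var}\hat{\mathbb S}\le4\sigma\mathbb S+4\sigma^2$. Apply Chebyshev's inequality under $q$ and under $p$. ∎

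### 2.2 Graph Stein Discrepancy

The following definitions are those of Gorham and Mackey (2015), with the $\ell_1$ norm used in their algorithm.

**Definition 2.2.** The *classical Stein discrepancy* $\mathbb D(p,q)$ is the supremum of $T_p(g)$ over fields whose coordinates satisfy
$$|g_j|\le1,\qquad\|\nabla g_j\|_\infty\le1,\qquad\|\nabla g_j(x)-\nabla g_j(y)\|_\infty\le\|x-y\|.$$

**Definition 2.3.** Given a graph on $x_1,\dots,x_n$, call $(\gamma_i,\Gamma_i)\in\mathbb R\times\mathbb R^d$, $i\le n$, *feasible* if $|\gamma_i|\le1$, $\|\Gamma_i\|_\infty\le1$, and for each ordered edge $(i,l)$, with $z=x_l-x_i$,
$$|\gamma_l-\gamma_i|\le\|z\|,\qquad\|\Gamma_l-\Gamma_i\|_\infty\le\|z\|,\qquad|\gamma_l-\gamma_i-\Gamma_i\cdot z|\le\tfrac12\|z\|^2.\tag{1}$$
The *graph Stein discrepancy* is
$$\mathbb G_n=\sum_{j=1}^d\ \max_{(\gamma,\Gamma)\text{ feasible}}\ \frac1n\sum_{i=1}^n\big[s_j(x_i)\gamma_i+\Gamma_{i,j}\big].\tag{2}$$
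A *graph Stein test* rejects when $\mathbb G_n$ exceeds a critical value, which may depend arbitrarily on $n$ and $q$.

The graph is a $t$-spanner: any two points are joined by a path at most $t$ times as long as their distance. The complete graph has $t=1$, and Gorham and Mackey's implementation uses $t=2$. Let $\mathcal W$ be the set of scalar $C^1$ functions $g$ with $|g|$, $|\nabla g|$ and $\operatorname{Lip}(\nabla g)$ at most a suitable $C_d$. The next two facts underlie their equivalence results.

**Lemma 2.4.** *1) If $(\gamma,\Gamma)$ is feasible for the complete graph, some $g\in\mathcal W$ has $g(x_i)=\gamma_i$ and $\nabla g(x_i)=\Gamma_i$ for all $i$.*

*2) The value of (2) on a $t$-spanner is between $1$ and $t^2$ times its value on the complete graph.*

*Proof.* Part 1 is Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4). For part 2, removing edges enlarges the feasible set. Conversely, sum (1) along a path with step lengths $a_1,a_2,\dots$. The first two quantities in (1) are at most $\sum a_i$, and the third is at most $\sum_i a_i^2/2+\sum_{i<l}a_ia_l=(\sum a_i)^2/2$. ∎

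We also need the dyadic bound for empirical measures (Dudley, 1969; Fournier and Guillin, 2015). For locally Lipschitz $f$, put $\|f\|_*=\operatorname{ess\,sup}\,(|f|+|\nabla f|)/(1+|x|)^2$.

**Lemma 2.5.** *Let $Q_n$ be the empirical measure of $n$ draws from $q$, and let $U$ be a unit cube of the integer grid. Then*
$$\mathbb E\sup_{|f|\le1,\ \operatorname{Lip}f\le1}|(Q_n-q)(f1_U)|\le C_d\,r\sqrt{q(U)},\qquad\mathbb E\sup_{\|f\|_*\le1}|(Q_n-q)f|\le Cr.$$

*Proof.* Approximate $f$ by constants on the dyadic subcubes of side $2^{-i}$, down to a side comparable to $r$. By Cauchy–Schwarz, level $i$ contributes at most $C_d2^{-i}(2^{id}q(U)/n)^{1/2}$ in expectation, and the last level dominates. The remainder contributes at most $C_drq(U)$. For the second bound, sum over $U$ using the tail assumption. ∎

## 3 Rounding Lowers the Graph Stein Discrepancy

Define
$$J=\int q^{1-1/d},\qquad V_d=\frac{4^d}{d(d+1)\cdots(2d-1)},\qquad L_d=\frac d{d+1}V_d^{-1/d}.$$
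We first bound the statistic from below on exact samples.

**Proposition 3.1.** *For a sample from $q$, any graph, and any $L<L_d$, we have $\mathbb G_n\ge dLJr$ with probability tending to one.*

*Proof.* Take $\gamma=0$ and $\Gamma_i=\tau_ie_j$, with $\tau_i$ as large as (1) permits. See the Appendix. ∎

Next we construct the competing distribution. Its grid spacing follows the local density of $q$.

**Definition 3.2.** Fix $\eta,\delta\in(0,1/10)$. Choose an integer $R$ such that the unit cubes $U$ outside $K=[-R,R)^d$ satisfy $\sum_U\sqrt{q(U)}\le\eta$. Divide $K$ into cubic *boxes* $B$ of side $b$, with $\sup_Bq\le(1+\eta)\inf_Bq$. These choices do not depend on $n$.

Divide each box into $m_B^d$ cubic *cells* of side $\ell_B$, where
$$m_B=\big\lfloor(nq(B)/5)^{1/d}\big\rfloor,\qquad\ell_B=b/m_B.$$
The *rounding map* is $\Phi(x)=a+\delta(x-a)$ on the cell with centre $a$, and $\Phi(x)=x$ outside $K$.

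Rounding has no first-order effect on smooth averages. If $f\in C^1$ is $q$-integrable, then
$$\mathbb E_qf(\Phi(x))=\mathbb E_qf(x)+o(r).\tag{3}$$
Indeed, $f(\Phi(x))-f(x)=-(1-\delta)\nabla f(a)\cdot(x-a)+o(r)$ uniformly on $K$, and the conditional mean of $x-a$ in a cell is $O(r^2)$. The effect on $\mathbb G_n$, however, is of first order.

**Proposition 3.3.** *Let $\eta,\delta$ be small enough, and let $x_1,\dots,x_n$ be drawn from $q$. On the complete graph over $\Phi(x_1),\dots,\Phi(x_n)$, we have $\mathbb G_n\le d\,5^{1/d}Jr$ with probability tending to one.*

*Proof.* Sum (1) along the rows of the grid. In units of the spacing, this costs $1/2$ per coordinate. Empty cells add $1/40$, and unequal cell counts add $1/\sqrt5$. The total is below one. See the Appendix for the full argument. ∎

The sequence $L_d$ increases, since $4V_d^{-1/d}$ is the geometric mean of $d,\dots,2d-1$. Moreover,
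$$L_5>1.42>1.38>5^{1/5},\qquad L_{14}>4.6>4.5>4\cdot5^{1/14}.$$
Thus the condition
$$t^2\,5^{1/d}<L_d\tag{4}$$
holds for the complete graph whenever $d\ge5$, and for every 2-spanner whenever $d\ge14$. The ratio $L_d/5^{1/d}$ is asymptotic to $d/e$.

**Theorem 3.4.** *Assume (4). There are constants $\theta,c,\Lambda>0$ and densities $p_n\in\mathcal P_\Lambda$ with the following properties.*

*1) $\mathbb E_{p_n}x-\mathbb E_qx=\theta re_1+o(r)$, and $\mathbb D(p_n,q)\ge cr$ for large $n$.*

*2) Every sequence of graph Stein tests of level $\alpha<1$ on $t$-spanners has power tending to $0$ at $p_n$.*

*3) The KSD test of Lemma 2.1, with an RBF kernel of any fixed bandwidth and $\sigma=C/n$, has power tending to $1$ at $p_n$.*

*Proof.* Let $p_n$ be the law of $\Phi(x)+\theta re_1$ for $x\sim q$. Its density is at most $\delta^{-d}\sup q$ on a translate of $K$, and is a translate of $q$ elsewhere. Hence $p_n\in\mathcal P_\Lambda$ for a fixed $\Lambda$.

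Translation preserves (1) and changes (2) by at most $dH\theta r$. By Proposition 3.3 and Lemma 2.4, under $p_n$,
$$\mathbb G_n\le t^2d\,(5^{1/d}J+H\theta)\,r\tag{5}$$
with probability tending to one. By (4), we can fix $\theta>0$ and $L<L_d$ so that the right side is less than $dLJr$. Proposition 3.1 forces the critical value of a level-$\alpha$ test to be at least $dLJr$ for large $n$. This proves part 2.

The formula for the mean follows from (3). Now let $k$ be the RBF kernel. The function $\partial_1\mathbf s$ is not identically zero, since otherwise $\log q$ would be affine in the first coordinate and $q$ would not be integrable. Gaussian convolution is injective on $L^1$, so some field $g=\pm k(\cdot,x_0)e_l$ has $\mathbb E_q[\partial_1\mathbf s\cdot g]>0$.

Put $f=\mathbf s\cdot g+\operatorname{div}g$. By (3), dominated convergence, and Stein's identity for $g$ and $\partial_1g$,
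$$T_{p_n}(g)=\theta r\,\mathbb E_q\partial_1f+o(r)=\theta r\,\mathbb E_q[\partial_1\mathbf s\cdot g]+o(r).$$
A fixed multiple of $g$ is admissible in Definition 2.2, which proves part 1. Since $g\in\mathcal H^d$, we also have $\mathbb S(p_n,q)\ge cr^2\gg1/n$. Finally, $\mathbb Eu_q^2$ is bounded over $\mathcal P_\Lambda$, so Lemma 2.1 gives part 3. ∎

**Remark.** The densities can be made smooth and positive. After enlarging $\Lambda$, approximate $p_n$ by such a density to within $n^{-2}$ in $L^1((1+|x|)\,dx)$. None of the conclusions changes.

## 4 Separation Rates for Goodness-of-fit Testing

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and a sufficiently large $\Lambda$. The *separation radius* of a test is the infimum of those $\varepsilon$ for which it has power at least $1-\beta$ at every $p\in\mathcal P_\Lambda$ with $\mathbb D(p,q)\ge\varepsilon$. No smoothness is required of $p$.

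For KSD we use the kernel
$$k_h(x,x')=\frac{w(x)\,w(x')}{(h^2+|x-x'|^2)^{(d-4)/2}},\qquad w(x)=(1+|x|^2)^{d/2}.\tag{6}$$
Inverse multiquadric kernels were advocated for KSD by Gorham and Mackey (2017), and weighted kernels by Huggins and Mackey (2018). The exponent in (6) makes the RKHS norm measure two derivatives at all scales above $h$, as Definition 2.2 does.

**Proposition 4.1.** *For the kernel (6), uniformly over $0<h\le1$ and $p\in\mathcal P_\Lambda$,*
$$\mathbb D(p,q)\le C\sqrt{\mathbb S(p,q)}+Ch,\qquad\mathbb E_pu_q(x,x')^2\le Ch^{4-d}.$$

*Proof.* Smooth an admissible field at scale $h$, and bound its RKHS norm by the Fourier transform. See the Appendix. ∎

**Theorem 4.2.** *For all large $n$, the following hold.*

*1) Under (4), the smallest separation radius of a level-$\alpha$ graph Stein test lies between $cn^{-1/d}$ and $Cn^{-1/d}$.*

*2) The KSD test with kernel (6), bandwidth $h=n^{-2/d}$ and critical value $Ch^2$ has level $\alpha$ and separation radius $O(n^{-2/d})$.*

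*3) Every level-$\alpha$ test has separation radius at least $cn^{-2/d}$.*

*Proof.* 1) The lower bound is Theorem 3.4. Under the null, Lemma 2.4 and Stein's identity give
$$\mathbb G_n\le t^2\sum_j\sup_{g\in\mathcal W}(Q_n-q)(s_jg+\partial_jg).$$
By Lemma 2.5 and Markov's inequality, a critical value $Cr$ has level $\alpha$. Under $p$, choose an admissible field with $T_p(g)\ge\mathbb D(p,q)/2$. Its values and gradients at the sample are feasible. Hence $\mathbb G_n\ge\mathbb D(p,q)/2-Cn^{-1/2}$ with probability at least $1-\beta$, by Chebyshev's inequality.

2) Since $h^{-d/2}=n$, Proposition 4.1 allows $\sigma=Ch^2$ in Lemma 2.1. If $\mathbb D(p,q)\ge Ah$ with $A$ large, it also gives $\mathbb S(p,q)\ge cA^2h^2$. The lemma then yields the required power.

3) See the Appendix. ∎

The critical value in part 2 depends only on $d,\alpha,\Lambda,H$ and $|\mathbf s(0)|$. The optimal rate therefore requires neither the normalizing constant of $q$ nor samples from it.

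## 5 Related Methods

### 5.1 Other Stein Sets

In large dimensions, the failure persists without the graph relaxation and without the $\ell_1$ norm. Let $\mathbb H_n$ be the supremum of $\frac1n\sum_i(\mathbf s\cdot g+\operatorname{div}g)(x_i)$ over fields with
$$|g|\le1,\qquad\|\nabla g\|_{\rm op}\le1,\qquad\|\nabla g(x)-\nabla g(y)\|_{\rm op}\le|x-y|.$$

**Proposition 5.1.** *There is an absolute constant $d_0$ such that, for $d\ge d_0$, Theorem 3.4 holds with $\mathbb G_n$ replaced by any statistic between $\mathbb H_n$ and four times the complete-graph value of (2).*

This includes the unrelaxed Stein discrepancy of the sample in both the $\ell_1$ and Euclidean norms.

*Proof.* Let $R_i=\frac12\min\{1,\min_{l\ne i}|x_l-x_i|\}$ and $\Psi(z)=z(1-|z|^2)_+^2$. The balls of radius $R_i$ about $x_i$ are disjoint. Hence
$$g(x)=c_0\sum_iR_i^2\,\Psi\big((x-x_i)/R_i\big)$$
is admissible for an absolute $c_0>0$. It has $g(x_i)=0$ and $\operatorname{div}g(x_i)=c_0dR_i$.

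Apply the proof of Proposition 3.1 to $2R_i$ in place of $\tau_i$. The volume $\omega_d$ of the Euclidean unit ball replaces $V_d$, and only the first of the two events in that proof occurs. Since $\omega_d^{-1/d}\ge c\sqrt d$, under the null we get $\mathbb H_n\ge c_1d^{3/2}Jr$ with probability tending to one, for an absolute $c_1$. Under $p_n$ with $H\theta\le J$, (5) bounds the statistic by $10dJr$. Take $d_0>(10/c_1)^2$. ∎

### 5.2 Plug-in Tests

Slow convergence of a plug-in distance need not produce a poor test. Diakonikolas et al. (2018) show that thresholding the empirical total variation distance is optimal for testing uniformity on a finite set, with roughly the square root of the sample size needed to learn the distribution. The analogous gain here would have been from $n^{-1/d}$ to $n^{-2/d}$. Theorem 4.2 shows that this gain is available, that KSD obtains it, and that the graph test obtains none of it.

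Bellemare et al. (2017) observed that an expected sample Wasserstein loss can have the wrong minimizer. Theorem 3.4 exhibits a related effect, at the largest order that the convergence rate of the statistic allows.

## 6 Conclusion and Future Directions

For alternatives separated in classical Stein discrepancy, the $U$-statistic of Liu, Lee and Jordan is rate-optimal with a suitable kernel. Replacing its RKHS ball by the Gorham–Mackey class squares the required sample size.

Several questions remain open. Our constants do not settle $d=3,4$, or 2-spanners with $d<14$. The results are asymptotic in $n$ for fixed $d$, and the graph lower bound concerns tests that reject for large values of the discrepancy. Its alternatives vary on the scale $n^{-1/d}$, so it does not determine local power along a fixed smooth parametric family. Finally, we calibrate KSD by a variance bound, and have not analysed the bootstrap for the kernel (6).

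## Appendix: Proofs

### Proof of Proposition 3.1

It suffices to treat the complete graph and one coordinate $j$. Put $\varphi(z)=\|z\|^2/(2|z_j|)$, equal to $+\infty$ when $z_j=0$, and
$$\tau_i=\min\Big\{1,\ \min_{l\ne l'}\big[\varphi(x_{l'}-x_l)+\|x_l-x_i\|\big]\Big\}.$$
Then $0\le\tau_i\le1$, $|\tau_i-\tau_l|\le\|x_i-x_l\|$, and $\tau_i\le\varphi(x_l-x_i)$ for $l\ne i$. Thus $\gamma_i=0$, $\Gamma_i=\tau_ie_j$ is feasible, with value $\frac1n\sum_i\tau_i$.

**Two integrals.** The unit $\ell_1$ ball has volume $2^d/d!$. For $z$ uniform in it, $|z_j|/\|z\|$ is $\mathrm{Beta}(1,d-1)$, with $d$th moment $d!(d-1)!/(2d-1)!$. Polar coordinates give, for $\lambda>0$,
$$\operatorname{vol}\{\varphi\le\lambda\}=V_d\lambda^d,\qquad\int(\lambda-\|y\|)_+^d\,dy=\frac{2^dd!}{(2d)!}\lambda^{2d}=\frac{V_d\lambda^{2d}}{2^{d+1}}.\tag{A.1}$$

**The mean.** Fix a compact set $K_0$ and condition on $x_i=x\in K_0$. Put $\rho(x)=(nq(x)V_d)^{-1/d}$ and $\lambda=v\rho(x)$, with $0<v\le1$. For large $n$ we have $\lambda<1$. Since $\varphi$ is even, $\tau_i\le\lambda$ implies one of two events:

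- some $l\ne i$ has $\varphi(x_l-x)\le\lambda$;
- some distinct $l,l'$, both different from $i$, have $\varphi(x_{l'}-x_l)\le\lambda-\|x_l-x\|$.

Because $\|z\|\le2\varphi(z)$, both events involve only points within $2\rho(x)$ of $x$. There the density is $(1+o(1))q(x)$, uniformly on $K_0$. By (A.1), the first event has probability $1-e^{-v^d}+o(1)$. A union bound gives at most $v^{2d}/2^{d+1}+o(1)$ for the second. Since $e^{-u}\ge1-u+u^2/3$ on $[0,1]$,
$$\mathbb P\big(\tau_i>v\rho(x)\mid x_i=x\big)\ge1-v^d-o(1).$$
Let $Y=\frac1n\sum_i\min\{\tau_i,\rho(x_i)\}1_{K_0}(x_i)$. Integrating over $v$ and $x$ gives
$$\mathbb EY\ge rL_d\int_{K_0}q^{1-1/d}-o(r).$$

**Concentration.** Resampling one point affects only summands whose points are within $Cr$ of its old or new position. Their number has bounded second moment, and each changes $Y$ by at most $Cr/n$. The Efron–Stein inequality gives $\operatorname{Var}Y\le Cr^2/n$. Since $\frac1n\sum_i\tau_i\ge Y$, the claim follows by taking $K_0$ large and summing over $j$. ∎

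### Proof of Proposition 3.3

Let $y_i=\Phi(x_i)$, with empirical measure $P_n$. Write $q_a$ for the $q$-mass of the cell with centre $a$, and $N_a$ for its number of sample points. For large $n$, Definition 3.2 gives
$$4.5\le nq_a\le5(1+2\eta),\qquad\sum_Bq(B)\ell_B\le(1+2\eta)\,5^{1/d}Jr.\tag{A.2}$$

Fix $j$ and a feasible $(\gamma,\Gamma)$. Take $g\in\mathcal W$ from Lemma 2.4. Separately, extend $y_i\mapsto\Gamma_{i,j}$ to a function $u$ with $|u|\le1$ that is 1-Lipschitz for $\|\cdot\|$, by truncating $\min_i(\Gamma_{i,j}+\|x-y_i\|)$. This second extension keeps Whitney's constant out of the leading terms.

Since $u=\partial_jg$ on the sample and $q(s_jg+\partial_jg)=0$, the objective in (2) equals
$$E_1+E_2+\sum_B\big(E_3(B)+E_4(B)\big),$$
where
$$E_1=(P_n-q)(s_jg),\qquad E_2=(P_n-q)(1_{K^c}\partial_jg),$$
$$E_3(B)=P_n(1_Bu)-\sum_{a\in B}q_au(a),\qquad E_4(B)=\sum_{a\in B}q_au(a)-\int_Bq\,\partial_jg.$$
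All bounds below are uniform in $(\gamma,\Gamma)$. Within a box we write $m=m_B$ and $\ell=\ell_B$.

**Step 1: the score term.** The functions $s_jg$, $g\in\mathcal W$, and their gradients are $O(1+|x|)$ and locally equicontinuous. By Arzelà–Ascoli, they form a totally bounded set for $\|\cdot\|_*$.

The functional $r^{-1}(P_n-q)$ has dual norm $O_P(1)$, by Lemma 2.5 and because $\Phi$ moves points by $O(r)$ within $K$. At each fixed member of the set it tends to zero in probability, by (3) and $n^{-1/2}=o(r)$. Passing to finite nets gives $E_1=o_P(r)$.

**Step 2: the tails.** Outside $K$ we have $P_n=Q_n$. By Lemma 2.5, the supremum of $E_2$ over $\mathcal W$ has mean at most $C_d\eta r$. Changing one observation changes it by $O(1/n)$, so its fluctuations are $O_P(n^{-1/2})$. Hence
$$E_2\le C_d\eta r+o_P(r).$$

**Step 3: unequal counts.** Put $\zeta_a=N_a/n-q_a$ for $a\in B$. Moving sample points to their cell centres gives
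$$E_3(B)\le d\delta\ell\,P_n(B)+\sum_a\zeta_au(a).$$
We bound the sum by an electrical energy, as in the linearized approach to random matching of Caracciolo et al. (2014). Let $\Delta$ be the graph Laplacian of the grid of centres, and $\Delta^+$ its pseudoinverse. The grid has at most $dm^d$ edges, and $u$ changes by at most $\ell$ along each. Separating the mean of $u$ and applying Cauchy–Schwarz,
$$\sum_a\zeta_au(a)\le\Big|\sum_a\zeta_a\Big|+\ell\,(dm^d)^{1/2}\big(\zeta^\top\Delta^+\zeta\big)^{1/2}.\tag{A.3}$$

The eigenvalues of $\Delta$ are $\sum_{i=1}^d(2-2\cos(\pi k_i/m))$, for $k\in\{0,\dots,m-1\}^d$. Since $|\vartheta|^{-2}$ is locally integrable on $\mathbb R^d$, the Riemann sums converge:
$$m^{-d}\operatorname{tr}\Delta^+\to\frac{I_d}{2d},\qquad I_d=\mathbb E\Big[\Big(1-\frac1d\sum_i\cos\vartheta_i\Big)^{-1}\Big],$$
with $\vartheta$ uniform on $[0,\pi]^d$. Averaging over triples of coordinates, Jensen's inequality gives $I_d\le I_3$. Watson (1939) evaluated $I_3=1.516\ldots<2$. Thus $\operatorname{tr}\Delta^+\le m^d/d$ for large $n$.

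By (A.2), $\operatorname{Cov}\zeta\preceq5(1+2\eta)n^{-2}\,\mathrm{Id}$. Also $m^d\le nq(B)/5$. The supremum over $u$ of the left side of (A.3) therefore has mean at most
$$\ell q(B)\sqrt{(1+2\eta)/5}+n^{-1/2}.$$
It changes by at most $2/n$ when one observation changes. Consequently,
$$E_3(B)\le\Big(\sqrt{(1+2\eta)/5}+d\delta\Big)\ell q(B)+o_P(r).\tag{A.4}$$

**Step 4: reduction to rows.** The box has $m^{d-1}$ rows of cells in direction $e_j$. For each row, let $S$ be the segment that crosses $B$ through its centres. Let $\bar u$ equal $u$ at these centres, be linear between consecutive centres, and be constant on the two end pieces. We claim that
$$E_4(B)=\ell^{d-1}\sum_S\int_S(\bar u-\partial_jg)\,q+o(r).\tag{A.5}$$

First, $q_a=\ell^dq(a)+O(\ell^{d+2})$. The coefficient of $u(a)$ in $\int_S\bar uq$ is $\ell q(a)+O(\ell^3)$, except at the two end centres, where the error is $O(\ell^2)$. So the terms involving $u$ on the two sides of (A.5) agree up to $O(\ell^2)$.

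Second, as a function of the other $d-1$ coordinates,
$$\int q\,\partial_jg\,dx_j=[qg]_{\rm ends}-\int g\,\partial_jq\,dx_j$$
has a gradient that is equicontinuous over $g\in\mathcal W$. The midpoint rule for its integral thus has error $o(\ell)$. This proves (A.5).

**Step 5: empty cells.** Call any set of consecutive cells in a row a *run*. By (A.2), a given run of $i$ cells is empty with probability at most $e^{-4.5i}$. With probability tending to one, no empty run has more than $\log n$ cells.

Let $W$ count the empty runs of at most $\log n$ cells. Then $\mathbb EW\le m^d/(e^{4.5}-1)<m^d/89$. One observation affects $O(\log^2n)$ such runs, so $W$ has standard deviation $O(\sqrt n\log^2n)=o(m^d)$. We may therefore also assume that $W\le m^d/80$.

**Step 6: summing the constraints.** Let $a$ and $a'=a+k\ell e_j$ be the centres of consecutive occupied cells in a row. Choose sample points $y,y'$ in these cells. They lie within $d\delta\ell$ of $a,a'$.

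Because $g\in\mathcal W$, replacing $(y,y')$ by $(a,a')$ changes the remainder $g(y')-g(y)-\nabla g(y)\cdot(y'-y)$ by at most $C_d\delta k\ell^2$. Also $|\partial_jg-u|\le C_d\delta\ell$ at $a$ and $a'$. Applying the last constraint of (1) in both orders gives
$$g(a')-g(a)\ge k\ell\max\{u(a),u(a')\}-\big(\tfrac12+C_d\delta\big)k^2\ell^2.$$
Since $u(a+i\ell e_j)\le u(a)+i\ell$, we also have
$$\int_{[a,a']}\bar u\le k\ell\max\{u(a),u(a')\}+\tfrac12k(k-1)\ell^2.$$
Subtracting,
$$\int_{[a,a']}(\bar u-\partial_jg)\le(1+C_d\delta)\,\ell^2\Big[\frac k2+k(k-1)\Big].\tag{A.6}$$

On $[a,a']$ the integrand is $O(k\ell)$, and $q$ varies by $O(k\ell)$. After inserting the weight $q$, the integral is thus at most $\sup_Bq$ times the right side of (A.6), plus $O(k^3\ell^3)$. The parts of a row before its first and after its last occupied centre contribute $O(\ell^2\log^2n)$. Both kinds of error sum to $O(\ell^2\log^2n)=o(r)$ in (A.5).

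A gap of $k-1$ empty cells contains $k(k-1)/2$ empty runs. Summing over all pairs $(a,a')$, we get $\sum k\le m^d$ and $\sum k(k-1)\le2W\le m^d/40$. Since $\ell^dm^d\sup_Bq\le(1+\eta)q(B)$,
$$E_4(B)\le(1+\eta)(1+C_d\delta)\Big(\frac12+\frac1{40}\Big)\ell q(B)+o_P(r).\tag{A.7}$$

**Conclusion.** Combine Steps 1 and 2 with (A.2), (A.4) and (A.7). The $j$th maximum in (2) is at most $(A_{\eta,\delta}+o_P(1))\,r$, where, as $\eta,\delta\to0$,
$$A_{\eta,\delta}\to\Big(\frac12+\frac1{40}+\frac1{\sqrt5}\Big)5^{1/d}J<0.98\cdot5^{1/d}J.$$
Fix $\eta,\delta$ small enough and sum over $j$. ∎

### Proof of Proposition 4.1

Write $\kappa(z)=(h^2+|z|^2)^{-(d-4)/2}$. This is a constant multiple of $\int_0^\infty\lambda^{d/2-3}e^{-\lambda(h^2+|z|^2)}d\lambda$. Its spectral density is therefore
$$\hat\kappa(\omega)=c\int_0^\infty\lambda^{-3}e^{-\lambda h^2-|\omega|^2/(4\lambda)}\,d\lambda\ \ge\ c'|\omega|^{-4}e^{-h^2|\omega|^2},$$
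where we kept only $|\omega|^2/2\le\lambda\le|\omega|^2$.

Let $g$ be admissible in Definition 2.2, and put $f=g/w$. Then $f$ and its weak derivatives of orders one and two are bounded by $C/w$, which is square integrable. Let $f_h$ be the convolution of $f$ with $\mathcal N(0,h^2\mathrm{Id})$, and put $g_h=wf_h$. The norm of $g_h$ for the kernel $k_h$ equals that of $f_h$ for $\kappa$. Hence
$$\|g_h\|_{\mathcal H^d}^2=c\int\frac{|\hat f(\omega)|^2e^{-h^2|\omega|^2}}{\hat\kappa(\omega)}\,d\omega\le C\int|\omega|^4|\hat f(\omega)|^2\,d\omega\le C.$$

The inequality $w(x)\le Cw(x+y)w(y)$ gives $|f-f_h|+|\nabla f-\nabla f_h|\le Ch/w$. Since $|\nabla w|\le Cw$, it follows that $|g-g_h|+|\nabla g-\nabla g_h|\le Ch$. Therefore
$$T_p(g)\le T_p(g_h)+Ch\,\mathbb E_p(1+|\mathbf s|)\le C\sqrt{\mathbb S(p,q)}+Ch.$$

For the second claim, put $v(x)=(1+|x|)^{d+1}$. The derivatives of $\kappa$ of order $i\le2$ are at most $C(h+|z|)^{4-d-i}$, and $|\mathbf s(x)|\le C(1+|x|)$. Thus
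$$|u_q(x,x')|\le Cv(x)v(x')\big[1+(h+|x-x'|)^{2-d}\big].$$
The function $v^2p$ is bounded and integrable, uniformly over $\mathcal P_\Lambda$. Since $d>4$,
$$\mathbb E_pu_q^2\le C+C\int(h+|z|)^{4-2d}\,dz\le Ch^{4-d}.\qquad∎$$

### Proof of Theorem 4.2, part 3

Let $h=1/\lceil n^{2/d}\rceil$, and divide $[0,1]^d$ into cubes of side $h$, with lower corners $a$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. For signs $\epsilon=(\epsilon_a)$, define
$$p_\epsilon(x)=q(x)+\lambda\sum_a\epsilon_a(\partial_1\psi)\Big(\frac{x-a}h\Big),\qquad g_\epsilon(x)=c_0h^2\sum_a\epsilon_a\,\psi\Big(\frac{x-a}h\Big)e_1.$$
For small fixed $\lambda,c_0>0$, the function $p_\epsilon$ is a density in $\mathcal P_\Lambda$, and $g_\epsilon$ is admissible in Definition 2.2. By Stein's identity,
$$\mathbb D(p_\epsilon,q)\ge T_{p_\epsilon}(g_\epsilon)=c_0\lambda h\int(\partial_1\psi)^2+O(h^2).$$

Let $M$ be the average of $p_\epsilon^{\otimes n}$ over uniform signs. Put
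$$b_a=\lambda^2\int(\partial_1\psi)^2\Big(\frac{x-a}h\Big)\frac{dx}{q(x)}\le C\lambda^2h^d.$$
For independent uniform sign vectors $\epsilon,\epsilon'$,
$$1+\chi^2(M,q^{\otimes n})=\mathbb E\Big(1+\sum_a\epsilon_a\epsilon_a'b_a\Big)^n\le\exp\Big(\frac{n^2}2\sum_ab_a^2\Big)\le e^{C\lambda^4},$$
because $n^2h^d\le1$. For small enough $\lambda$, the total variation distance between $M$ and $q^{\otimes n}$ is less than $1-\alpha-\beta$. Every level-$\alpha$ test then has power below $1-\beta$ at some $p_\epsilon$, while $\mathbb D(p_\epsilon,q)\ge cn^{-2/d}$. ∎
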